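# A Complexity Study on Unit Commitment with Daily Fuel Limits

Claude

*Autonomous unpublished manuscript*

Gas-fired generators commonly receive their fuel day by day. Their output is then capped on each day, while ramping constraints link one day to the next. Without the caps, scheduling one generator on a scenario tree takes polynomial time and has a compact exact formulation. We show that daily caps can destroy both properties. Fix any generator with linear, time-invariant costs that satisfies the usual start-up ramping assumptions and cannot reach full output in its first two online periods. Fix also a sufficiently large number of periods per day; 24 suffice for two benchmark generators. Then one daily limit and ten fixed price curves make exact optimization NP-complete under deterministic prices and PSPACE-complete under stagewise independent prices. With Markov prices and an infinite discounted horizon, ten curves make it undecidable. For sufficiently long days, the deterministic convex hull has polynomial-size extended formulations for all fuel limits if and only if the ramp limit covers the whole operating range. The hardness concerns exact optimization only: we also give an additive approximation scheme that satisfies every constraint exactly.

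*Key words*: Unit commitment; fuel supply constraint; computational complexity; extended formulation

## 1. Introduction

An independent power producer with a gas-fired generator typically arranges its gas for one day at a time. It must decide in which hours to burn that gas without knowing the electricity prices of later days. The days cannot be planned separately, because the output just before midnight restricts the output just after it.

Fuel limits have been part of unit commitment (UC) models since Cohen & Wan (1987), and Takriti et al. (2000) combine them with uncertainty. Pan et al. (2022) study the fuel-constrained self-scheduling UC (FSUC) problem polyhedrally. They derive strong valid inequalities for a single fuel limit and apply them to a multistage model with one limit per day. They solve that model by branch-and-cut on explicit scenario trees and, for stagewise independent prices, by the stochastic dual dynamic integer programming method of Zou et al. (2019).

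Without fuel limits, the single-generator problem is well understood. Rajan & Takriti (2005) describe the minimum-up/-down time polytope, and Frangioni & Gentile (2006) give a polynomial algorithm that handles ramping. Knueven et al. (2018) give a compact extended formulation. Guan et al. (2018) obtain polynomial algorithms and exact formulations on scenario trees. Work on tight formulations continues (e.g., Tian et al. 2026). It is natural to ask whether these results extend to daily fuel limits.

Known hardness results do not answer this question. Those of Bendotti et al. (2019) need a growing number of generators. Pan et al. (2022) prove that FSUC is NP-hard for one generator, by a reduction from a partition problem. In their reduction, the generator's parameters grow with the instance, and its costs are nonlinear and time-dependent. Their Remark 2 names these two cost features, together with the fuel limit, as the sources of difficulty. This leaves open the case that a producer actually faces: a given generator, a given day length, and many days.

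PSPACE-hardness is known for general sequential decision problems whose state grows with the input (Papadimitriou 1985, Dyer & Stougie 2006). Low-dimensional systems can also be hard when their update rules may be designed freely (Koiran et al. 1994, Finkel et al. 2013). In our setting, the only continuous state passed between days is one bounded number. The constraints are the same every day, and the input acts only through exogenous prices and the initial output. To our knowledge, no hardness result was known in this setting.

We make three contributions.

1. Consider any fixed generator with linear costs that cannot reach full output in its first two online periods, and any sufficiently long day. We show that the multistage FSUC problem is NP-complete, PSPACE-complete, or undecidable, according to how the price process is given. The fuel limit is constant, and the prices come from a list of ten curves.
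2. For sufficiently long days, we determine exactly which generators admit compact exact formulations of the deterministic problem for all fuel limits.
3. For every generator, we give an additive approximation scheme. On an explicit tree with independent prices of bounded density, a fine enough grid makes its commitment exactly optimal with high probability.

The main idea is that a binding fuel limit acts as a lever. If $a$ morning periods and $b$ evening periods move rigidly, then raising the former by $\theta$ lowers the latter by $a\theta/b$. The midnight output thus becomes a register that can be multiplied, and commitment decisions add to it. We program this register with the help of three known devices. Storing counters as prime exponents is due to Minsky (1967). Letting an opponent audit a claimed zero test is standard for timed games (Bouyer et al. 2006). Storing several counters as the coefficients of one polynomial is the positional device of subset-sum reductions; see Myasnikov et al. (2015) for versions in groups.

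Section 2 presents the model and the main results. Section 3 develops the construction, Section 4 gives the positive results, and Section 5 concludes. Proofs are in Appendix A.

## 2. The Model

We use the notation of Pan et al. (2022). The generator has minimum-up and minimum-down times $L,\ell\ge1$, output limits $\overline C>\underline C>0$, ramp limit $V>0$, and start-up/shut-down ramp limit $\overline V$. As in that paper, we assume throughout that
$$V\le \overline V\qquad\text{and}\qquad \underline C<\overline V<\underline C+V .$$
The start-up and shut-down costs are $\overline U,\underline U\ge0$. Each online period costs $c>0$, and each unit of output costs $c'\ge0$. All data are rational.

There are $R$ days of $T>\max\{L,\ell\}$ periods each. Day $r$ consists of the periods $\mathcal T_r=\{(r-1)T+1,\dots,rT\}$ and has fuel limit $Q_r$. In period $t$, the price is $\xi_t\ge0$, the output is $x_t$, and the binary variables $y_t$ and $u_t$ indicate online status and start-up. The state before period 1, including $x_0$, is given. With a daily discount factor $\beta$, the problem is

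$$
\begin{aligned}
\text{Problem (1):}\quad\min\ &\mathbb E\sum_{r=1}^R\beta^{r-1}\sum_{t\in\mathcal T_r}\big[(c'-\xi_t)x_t+cy_t+\overline Uu_t+\underline U(y_{t-1}-y_t+u_t)\big]&&\text{(1a)}\\
\text{s.t. }&\sum_{i=t-L+1}^t u_i\le y_t,\quad \sum_{i=t-\ell+1}^t u_i\le1-y_{t-\ell},\quad y_t-y_{t-1}\le u_t,&&\text{(1b)}\\
&\underline Cy_t\le x_t\le\overline Cy_t,&&\text{(1c)}\\
&x_t-x_{t-1}\le Vy_{t-1}+\overline V(1-y_{t-1}),&&\text{(1d)}\\
&x_{t-1}-x_t\le Vy_t+\overline V(1-y_t),&&\text{(1e)}\\
&\sum_{t\in\mathcal T_r}x_t\le Q_r.&&\text{(1f)}
\end{aligned}
$$

The constraints hold for all $t$ and $r$ in every scenario. The operator chooses the schedule of day $r$ after observing the price process up to that day. We call the $T$ prices of a day a *price curve*, and we consider three ways of giving the process.

- **Tree model.** A finite scenario tree is listed explicitly, with one day per node, and $\beta=1$. Node $n$ has probability $p_n>0$. A tree with one scenario gives the deterministic problem.
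- **Independent model.** The curves of different days are independent, each with a listed finite distribution, and $\beta=1$.
- **Markov model.** The curve is determined by the observed state of a finite Markov chain. Here $R=\infty$, $0<\beta<1$, and the fuel limit is constant.

The first two are the settings of Sections 4.3 and 4.4 of Pan et al. (2022), specialized to linear, time-invariant costs. In each model, the *decision problem* asks whether the optimal cost is at most a given rational number $B$.

When $\overline C>\underline C+V$, define
$$w=\min\{V,\ \overline C-\underline C-V\},\qquad k=\lceil(\overline C-\overline V)/V\rceil .$$
Let $m$ be the smallest odd multiple of 3 with $mw>2\overline V$, and let
$$T_0=2m+2k+\ell+\max\{6,L\}.$$

**Proposition 1.** *Fix a generator with $\overline C>\overline V+V$, a day length $T\ge T_0$, and the discount factor of the model. There are a limit $Q$ and ten price curves such that the following hold for instances that have $Q_r=Q$ for all $r$ and use only these curves.*

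*(i) In the tree model, the decision problem is NP-complete, even with one scenario.*

*(ii) In the independent model, it is PSPACE-complete, even with at most two equally likely curves per day.*

*(iii) In the Markov model, it is undecidable, even for one fixed chain with $x_0$ and $B$ as the only input.*

Let $\mathcal P_R$ denote the convex hull of the feasible vectors $(x,y,u)$ of the deterministic $R$-day problem.

**Proposition 2.** *Fix a generator with $\overline C>\underline C+V$ and a day length $T\ge T_0$. There are a constant daily limit and an initial state such that, for infinitely many $R$, every linear extended formulation of $\mathcal P_R$ has $2^{\Omega(R^{1/8})}$ inequalities. These polytopes also have no semidefinite extended formulations of polynomial size.*

**Proposition 3.** *Fix a generator with $\overline C\le\underline C+V$ and any day length. Then all three models are solvable in polynomial time, and for all fuel limits, $\mathcal P_R$ has a linear extended formulation of size $O(R)$.*

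**Remark 1.** The four test generators G1–G4 in Table 1 of Pan et al. (2022) all satisfy $\overline C>\overline V+V$. They have $m=3$ and $T_0=24,23,25,32$, respectively. Propositions 1 and 2 therefore apply to G1 and G2 with 24 hourly periods, once the quadratic cost term is dropped.

**Remark 2.** In Proposition 1(i), all numbers except $B=O(R)$ are constants, so the problem is strongly NP-complete. Each single day is a problem of constant size. Removing the fuel limits (Guan et al. 2018) or making the ramp limit redundant (Proposition 3) restores tractability. The difficulty therefore comes from the interaction of these two constraints.

**Remark 3.** Propositions 2 and 3 have complementary hypotheses on the generator. Propositions 1 and 3 leave the computational complexity open in the range $\underline C+V<\overline C\le\overline V+V$.

## 3. Computing with Daily Schedules

In this section, $\overline C>\overline V+V$ and $T\ge T_0$. Section 3.1 constructs days that execute arithmetic instructions, and Section 3.2 combines them into programs.

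### 3.1. Day Types

Number the periods of a day $1,\dots,T$. Let $\mathcal S$ be the set of daily schedules $(x,y)$ that satisfy (1c), the ramping constraints between periods of that day, and $\sum_tx_t\le Q$. Let $s=\max\{\underline C,\overline C-kV\}$, so that $\underline C\le s\le\overline V$.

**Definition 1.** For $a+b=2m$, an *$(a,b)$-schedule* consists of the following segments, in order.

1. A *left block* of $a$ periods. Read from right to left, its outputs are $\overline C-\theta,\ \overline C-\theta-V,\ \overline C-\theta,\dots$, alternating.
2. A *plateau* of $T-2m-2k-\ell-3\ge3$ periods with output $\overline C$. If $a$ is odd, its second period is lowered to $\overline C-V$.
3. A *descent* with the $k$ outputs $\overline C-V,\dots,\overline C-(k-1)V,\ s$.
4. A *valley* with outputs $v_0,\dots,v_{\ell+1}$.
5. The descent in reverse order, followed by one period with output $\overline C$.
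6. A *right block* of $b$ periods with alternating outputs $\overline C-\theta',\ \overline C-\theta'-V,\ \overline C-\theta',\dots$.

The generator is online outside the valley. We call $\theta$ and $\theta'$ the *levels* of the blocks.

We define $Q$ as the total output when $\theta=\theta'=w/2$ and the valley outputs sum to $\overline V$. This number does not depend on $(a,b)$: two odd blocks have one low period fewer than two even blocks, and the lowered plateau period compensates for it. If the output outside the blocks exceeds its reference amount by $e$, then the total output equals $Q$ exactly when
$$a(\theta-w/2)+b(\theta'-w/2)=e.\tag{2}$$

Table 1 defines eleven *day types*. Unless stated otherwise, $v_1=\dots=v_\ell=0$. A type is *odd* or *even* according to the parity of $a$.

**Table 1. Day Types**

| Type | $(a,b)$ in units of $m/3$ | $v_0$ | $v_{\ell+1}$ |
|---|---|---|---|
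| Add$\{-1\}$ | $(3,3)$ | $0$ | $0$ |
| Add$\{0\}$ | $(3,3)$ | $0$ | $\overline V$ |
| Add$\{1\}$ | $(3,3)$ | $\overline V$ | $\overline V$ |
| Add$\{-1,0\}$ | $(3,3)$ | $0$ or $\overline V$ | $0$ |
| Add$\{0,1\}$ | $(3,3)$ | $0$ or $\overline V$ | $\overline V$ |
| Add $J^*$ | $(3,3)$ | see below | see below |
| $\times5$, $\times\frac15$ | $(5,1)$, $(1,5)$ | $0$ | $\overline V$ |
| $\times2$, $\times\frac12$ | $(4,2)$, $(2,4)$ | $0$ | $\overline V$ |
| Stop | $(6,0)$ | $0$ | $\overline V$ |

The type Add $J^*$, where $J^*=\{0\}\cup[\alpha_1,\alpha_2]$, has two versions.

- If $s<\overline V$, then $v_2=\dots=v_{\ell+1}=0$, and either $(v_0,v_1)=(\overline V,0)$, or $v_0=s+V$ and $v_1\in[s,\overline V]$. Here $\alpha_1=(2s+V-\overline V)/\overline V$ and $\alpha_2=(s+V)/\overline V$.
- If $s=\overline V$, the type is the same as Add$\{0,1\}$, except that when $v_0=\overline V$, the last output of segment 3 may take any value in $[\overline V,\overline V+V]$. Here $\alpha_1=1$ and $\alpha_2=1+V/\overline V$.

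In both versions,
$$0<\alpha_1<\alpha_2\le\alpha_1+1\qquad\text{and}\qquad1<\alpha_2\le2.\tag{3}$$
For each type Add $J$, the possible values of $e/\overline V$ form the set $J$. The other types have $e=0$. Let $\mathcal F_D$ be the set of schedules in $\mathcal S$ that have type $D$ and total output exactly $Q$.

**Example 1.** Generator G1 has $\underline C=10$, $\overline C=65$, $V=15$, $\overline V=17.5$, and $L=\ell=4$. With $T=24$, we obtain $Q=807.5$. The schedules of type Add$\{0,1\}$ are
$$(65-\theta,\,50-\theta,\,65-\theta;\ 65,50,65;\ 50,35,20,10;\ v_0,0,0,0,0,17.5;\ 10,20,35,50,65;\ 65-\theta',\,50-\theta',\,65-\theta'),$$
where $v_0\in\{0,17.5\}$, $\theta,\theta'\in[0,15]$, and $\theta+\theta'=15+v_0/3$.

The next lemma shows that prices alone can select each type. Let $K(y)$ be the fixed cost of a day plus the costs of start-ups and shut-downs between its own periods. For $t\in\{1,T\}$, define
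$$\psi_t=\begin{cases}-x_t&\text{for an odd type},\\ x_t+Vy_t+\overline V(1-y_t)&\text{for an even type},\end{cases}$$
except that $\psi_T=0$ for Stop. Where an odd day and an even day meet, the two adjacent $\psi$ terms sum to the slack of a ramping constraint.

**Lemma 1.** *For each type $D$ and each rational $\beta\in(0,1]$, there are a nonnegative rational price curve $\xi^D$ and a rational number $\kappa_D$ such that*
$$K(y)+\sum_{t=1}^T(c'-\xi^D_t)x_t\ \ge\ \kappa_D+\psi_1+\beta\psi_T\qquad\forall(x,y)\in\mathcal S,\tag{4}$$
*with equality exactly on $\mathcal F_D$.*

### 3.2. Register Programs

Let $\rho=mw/(2\overline V)>1$. We read the day types as instructions for a real register $\varphi$.

- Add $J$ adds an element of $J$ chosen by the operator.
- $\times g$ multiplies the register by $g$.
- Stop fails unless $\varphi=0$.

Any instruction fails if it results in $|\varphi|>\rho$. Given a random sequence of instructions, the operator *wins* if some nonanticipative strategy avoids failure on every history of positive probability.

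A random sequence $D_1,D_2,\dots$ is *admissible* if $D_r$ always has the parity of $r$, and Stop occurs on the last day of a finite horizon and nowhere else. We give day $r$ the curve $\xi^{D_r}$. For an initial register value $\varphi_0\in[-\rho,\rho]$, let the generator be online in all periods $t\le 0$, with
$$x_0=\overline C-V-w/2+\overline V\varphi_0/m .$$

**Lemma 2.** *For an admissible sequence, the optimal cost of Problem (1) is at least*
$$B^*=\mathbb E\sum_r\beta^{r-1}\kappa_{D_r}-x_0-V .$$
*It equals $B^*$ if and only if the operator wins from $\varphi_0$.*

The parity requirement is harmless. We replace each odd instruction $I$ by $(I,\ \times\frac12,\ \text{Add}\{0\},\ \times2)$ and each even instruction $I$ by $(\text{Add}\{0\},\ I)$. This padding changes neither the result of an instruction nor whether it fails.

The remaining obstacle is that the register is bounded. Its low-order digits cannot be reached by shifting them to the top. We instead use multipliers $5^q/2^p$ that are very close to 1. They barely change the size of the register, but their powers can be told apart by divisibility.

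**Lemma 3.** *Given a quantified 3-CNF formula with $M$ clauses, one can construct in polynomial time a sequence of $O(M^4)$ instructions that ends with Stop, does not use Add $J^*$, and has the following properties when $\varphi_0=0$.*

*(i) Each variable has a load instruction, and these appear in quantifier order. The load is Add$\{0,1\}$ for an existential variable, and an independent fair choice between Add$\{0\}$ and Add$\{1\}$ for a universal variable. Nothing else is random.*

*(ii) The assignments loaded in runs without failure are exactly those that satisfy all clauses.*

*(iii) The operator wins if and only if the formula is true.*

**Lemma 4.** *For every two-counter machine, there is a finite flowchart of instructions and fair-coin branches, without Stop, such that the operator wins from $\varphi_0=2^{-i}5^{-j}$ if and only if the machine never halts when started with counter values $(i,j)$.*

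## 4. Approximation and Random Prices

The instances above can have very small cost differences between good and optimal policies. This is unavoidable. In this section, the generator is arbitrary, and $c'x_t$ may be replaced by a convex piecewise linear cost $f_t(x_t)$. Let $\Lambda$ bound the absolute slopes of all functions $f_t(x)-\xi_tx$.

**Proposition 4.** *For a feasible instance of any of the three models and any positive integer $N$, a feasible policy within $\Lambda VTR/N$ of the optimal cost can be computed in time polynomial in the input length, $N$, and $\overline C/V$. In the Markov model, $R$ is replaced by $1/(1-\beta)$.*

**Remark 4.** The running time for additive error $\varepsilon$ is polynomial in $1/\varepsilon$. In the independent model, it cannot be made polynomial in $\log(1/\varepsilon)$ unless P = PSPACE. Indeed, Appendix A.1 shows that for linear costs, the optimal cost is a multiple of a known rational number of polynomial length.

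Pan et al. (2022) draw their test prices from a uniform distribution. For independent prices of this kind, the isolation argument of Mulmuley et al. (1987) and Beier & Vöcking (2006) turns approximation into exact solution.

**Proposition 5.** *Consider a feasible instance of the tree model. Suppose that the prices of all periods and nodes are drawn independently with densities at most $\Phi$, and that $\Lambda$ is valid for every draw. The commitment returned by Proposition 4 fails to be optimal with probability at most*
$$\frac{2\Phi\Lambda VRT^2}{N\underline C}\sum_n\frac1{p_n}.$$

Once the commitment is optimal, one linear program gives the optimal outputs. If all scenarios are equally likely, then $\sum_n1/p_n$ is at most the square of the number of nodes. For a fixed generator and price distribution, a polynomial $N$ then suffices.

## 5. Conclusions

A constant daily fuel limit lets a single ramp-limited generator carry out arbitrary computations. For the generators and day lengths covered here, the exact algorithms known without fuel limits do not extend unless P = NP, and the compact formulations do not extend at all. Cutting planes and controlled approximation are therefore appropriate goals for this model. Our price curves are artificial and may be large, so the results do not say that typical market instances are hard.

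Three questions remain. The first is the complexity in the range of Remark 3 and for days shorter than $T_0$. The second is whether the infinite-horizon problem remains undecidable for independent, identically distributed curves. The third is whether the exponent $1/8$ in Proposition 2 can be raised to 1.

## Appendix A: Mathematical Proofs

The proofs of Lemmas 1–4 in A.4–A.7 do not use any of the propositions.

### A.1. Proof of Proposition 1

*Hardness.* By Lemmas 2 and 3, a quantified 3-CNF formula is true exactly when the associated instance of the independent model has optimal cost at most $B^*$. The instance and $B^*$ are computable in polynomial time. Deciding such formulas is PSPACE-complete (Stockmeyer & Meyer 1973). If all variables are existential, the instance is deterministic, and we have a reduction from 3-SAT. These instances use only the ten types other than Add $J^*$.

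There is a fixed two-counter machine for which halting from given counter values is undecidable (Minsky 1967). Apply Lemma 4 to it, and take the days of the padded flowchart as the states of a Markov chain. The number $B^*$ is rational and is obtained by solving a linear system. Lemma 2 now gives (iii), using only the ten types other than Stop.

*Membership.* In the tree model, we guess the binary variables and solve a linear program. Thus, the problem is in NP.

For the independent model, consider its exponentially large scenario tree. Fix an optimal commitment and an optimal vertex $x$ of the remaining linear program. Let $\Delta$ be a common denominator of $\underline C,\overline C,V,\overline V,Q$, and $x_0$. We claim that every output is a multiple of $1/(\Delta(T!)^{2R})$.

The periods of all nodes form a tree. A *cluster* is a maximal set of periods connected by tight ramping constraints between online periods. Outputs in a cluster differ by multiples of $V$. If a cluster has a tight single-variable constraint, its outputs are multiples of $1/\Delta$. Every other cluster contributes one unknown. Since $x$ is a vertex, these unknowns solve a square nonsingular system of tight fuel constraints. Its nonzero coefficients are integers in $[1,T]$, and its right-hand sides are multiples of $1/\Delta$.

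Consider the bipartite graph that joins each cluster to the scenario nodes it meets. A simple path or cycle in this graph gives a walk in the tree of periods. When this walk passes through a node from one cluster to another, it uses an edge of that node that lies in no cluster, and it never uses that edge again. An edge used exactly once by a walk in a tree lies on the path between the walk's ends. Hence, the bipartite graph is a forest, and a path between two clusters passes through at most $2R-1$ nodes.

Nonsingularity gives a perfect matching between unknowns and equations. Solve each equation for its matched unknown. The dependencies are acyclic because the graph is a forest, and each dependency chain contains at most $2R$ unknowns. Each step divides by an integer in $[1,T]$. This proves the claim.

We may therefore restrict all outputs to this grid, whose points have polynomial length. The Bellman recursion over the grid can be evaluated depth first. It has depth $R$, and all its values share a denominator of polynomial length. It thus uses polynomial space. □

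### A.2. Proof of Proposition 2

First suppose that $\overline C>\overline V+V$. Write the conditions $z_{ij}=z_i\wedge z_j$, for $1\le i<j\le d$, as a 3-CNF formula with $O(d^2)$ clauses and only existential variables. Lemma 3 gives a deterministic instance with $R=O(d^8)$ days. By Lemma 2, its optimal schedules correspond to the runs without failure. Their convex hull is a face of $\mathcal P_R$.

The value loaded by Add$\{0,1\}$ is the online status of the first valley period. By Lemma 3(ii), the face therefore projects onto the correlation polytope $\operatorname{conv}\{(z_iz_j)_{i\le j}:z\in\{0,1\}^d\}$. Linear extended formulations of this polytope need at least $1.5^d$ inequalities (Kaibel & Weltge 2015), and semidefinite ones need size $2^{d^{\Omega(1)}}$ (Lee et al. 2015). Taking faces and projections increases neither size.

Now suppose that $\underline C+V<\overline C\le\overline V+V$. Apart from Add $J^*$, which is not needed here, the construction uses $\overline C>\overline V+V$ only in Step 4 of A.4, to force the blocks online. We instead pass to the face of $\mathcal P_R$ on which $y_t=1$ in all block periods, and restrict $\mathcal S$ in the same way. The rest of the argument is unchanged. □

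### A.3. Proof of Proposition 3

Ramping constraints between online periods now follow from (1c). Fix the commitment of a day, the status just before it, and whether its last output is capped at $\overline V$. The day's outputs then range over a box intersected with (1f). The vertices of all these polytopes form a list of daily schedules of constant size.

Given any feasible policy, replace each day's outputs by a cheapest vertex for the same commitment, imposing the cap exactly when the original last output was at most $\overline V$. The new policy is feasible, nonanticipative, and no more expensive. Since $L,\ell<T$, feasibility of a sequence of listed schedules depends only on consecutive pairs. Each model thus becomes a finite decision process of polynomial size, which is solved by backward induction or linear programming.

For a fixed commitment in the deterministic problem, the feasible outputs form a product of the daily polytopes. Every vertex of $\mathcal P_R$ is therefore a sequence of listed schedules. Hence, $\mathcal P_R$ is a linear image of the path polytope of a layered network with $O(R)$ arcs. □

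### A.4. Proof of Lemma 1

Each $\mathcal F_D$ is nonempty: the type allows some $e$ with $|e|\le\overline V$, and $mw/2>\overline V$, so (2) has a solution with $\theta,\theta'\in[0,w]$.

We obtain $\mathcal F_D$ from $\mathcal S$ by successive optimization. In each step, the stated bound holds for all remaining schedules and is attained throughout $\mathcal F_D$. The schedules that survive are therefore those that attain it. We use two facts about adjacent periods $t,t'$:

- If $y_t=1$, then $x_{t'}-x_t\le V$.
- If $x_t>\overline V$, then $y_{t'}=1$.

*Step 1.* Maximize $\sum_tx_t$, making it $Q$.

*Step 2.* Maximize each output that Definition 1 sets to $\overline C$. The neighbors of these periods are then online. For an odd type, minimize the output in the second plateau period, making it $\overline C-V$.

*Step 3.* For $j=1,\dots,k$, the output before the $j$th descent period is $\overline C-(j-1)V>\overline V$. That period is thus online, with output at least $\max\{\underline C,\overline C-jV\}$. Minimize this output. Treat the reversed descent in the same way, from right to left. For Add $J^*$ with $s=\overline V$, omit the last minimization in segment 3.

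*Step 4.* Process each block outward from the adjacent period with output $\overline C$. The first output is at least $\overline C-V>\overline V$, so the second period is online. Maximize the drop to the second period, making it $V$. Then maximize the rise to the third period, making it $V$. The third output equals the first, and the argument repeats to the end of the block.

*Step 5.* Minimize every valley output that the type fixes at 0. Then maximize every valley output that it fixes at $\overline V$. Each of the latter is adjacent to an offline period, so $\overline V$ is its maximum.

*Step 6.* Minimize $K(y)-\mu v_0$, with $\mu$ chosen as follows.

If the type offers no choice in the valley, then $K$ is already constant, and we take $\mu=0$.

If $v_0$ is to be $0$ or $\overline V$, take $\mu=c/\overline V$. Up to a constant, the objective is $0$ when that period is offline. It is $c-cv_0/\overline V\ge0$ when the period is online. The minimizers are thus the schedules with $v_0\in\{0,\overline V\}$. This case includes Add $J^*$ with $s=\overline V$. There, the ramping constraints force the last descent output to be $\overline V$ if $v_0=0$, and allow exactly $[\overline V,\overline V+V]$ if $v_0=\overline V$.

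For Add $J^*$ with $s<\overline V$, take $\mu=c/(s+V-\overline V)$. Since $0<s+V-\overline V<\overline V$, we have $c-\mu\overline V<0$. Measure the objective relative to the case $v_0=v_1=0$.

- If $v_0=0$, it is nonnegative.
- If $v_0>0=v_1$, it is at least $c-\mu\overline V$, with equality exactly when $v_0=\overline V$.
- If $v_0,v_1>0$, it is at least $2c-\mu(s+V)=c-\mu\overline V$. Equality holds exactly when $v_0=s+V$, and then $v_1\in[s,\overline V]$.

In every case, the surviving set is $\mathcal F_D$.

Write $\psi_1+\beta\psi_T$ as a linear function of $x$ plus a function $Y(y)$. After Step 4, we have $y_1=y_T=1$, so subtracting $Y$ does not affect Step 6. The set $\mathcal S$ is a finite union of rational polytopes, and every objective above is affine on each of them. Comparing their finitely many vertices shows that the successive optimization is equivalent to one minimization with suitable positive rational weights. Thus, $\mathcal F_D$ is the set of minimizers over $\mathcal S$ of $K(y)-Y(y)+A(x)$, for some rational linear function $A$.

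Choose $\xi^D$ so that this function equals $K(y)+\sum_t(c'-\xi^D_t)x_t-\psi_1-\beta\psi_T$. Adding the same positive constant to all prices preserves the minimizers, because they all have the largest possible total output. We may therefore take $\xi^D\ge0$. Finally, let $\kappa_D$ be the minimum value. □

### A.5. Proof of Lemma 2

Let superscripts denote days, and put $\psi_T^0=x_0+V$. By (1d) and (1e), $\psi_T^{r}+\psi_1^{r+1}\ge0$ at every midnight, including $r=0$. The cost of a day is the left side of (4) plus a nonnegative switching cost at its start. Summing (4) with weights $\beta^{r-1}$, the cost of any scenario is at least
$$\sum_r\beta^{r-1}\kappa_{D_r}-\psi^0_T+\sum_{0\le r<R}\beta^r(\psi^r_T+\psi_1^{r+1}).$$
This proves the lower bound. A policy attains $B^*$ exactly when, on every history of positive probability, every day lies in $\mathcal F_{D_r}$ and every midnight slack is zero. An optimal policy exists whenever a feasible one does. For $R=\infty$, this follows because feasible policies form a closed subset of a countable product of compact sets, on which the discounted cost is continuous.

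Consider a policy that attains $B^*$. At midnight, an odd block ends with a high output and an even block with a low output. Zero slack therefore means that the two blocks have the same level, say $\theta_r$ after day $r$. The even block has at least two periods and is adjacent to an output $\overline C$, so $\theta_r\in[0,w]$. Define
$$\varphi_r=(-1)^{r+1}\frac m{\overline V}(\theta_r-w/2).$$
For $r=0$, this agrees with the definition of $x_0$. Moreover, $\theta_r\in[0,w]$ is equivalent to $|\varphi_r|\le\rho$. Equation (2) becomes $\varphi_r=\varphi_{r-1}+e/\overline V$ for an addition, $\varphi_r=(a/b)\varphi_{r-1}$ for a multiplication, and $\varphi_{r-1}=0$ for Stop. The policy thus gives a winning strategy.

Conversely, a winning strategy defines levels in $[0,w]$, and hence daily schedules in $\mathcal F_{D_r}$ with zero midnight slack. These satisfy (1c)–(1f). Each offline interval has at least $\ell$ periods. Each online interval between two valleys contains a plateau and at least three more periods, so it has at least $L$ periods. Hence, (1b) holds, and the policy has cost $B^*$. □

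### A.6. Proof of Lemma 3

*Basic routines.* Let $\Gamma=\{2^i5^j:i,j\in\mathbb Z\}$. This set is dense in $(0,\infty)$, because $\log_25$ is irrational.

For $\gamma\in\Gamma$, the routine Mul$(\gamma)$ multiplies by $\gamma$, performing all divisions first. It fails exactly when $|\gamma\varphi|>\rho$. For a radius $\tau=\gamma\rho$ with $\gamma\in\Gamma$ and $\gamma\le1$, the routine Test$(\tau)$ is Mul$(1/\gamma)$ followed by Mul$(\gamma)$. It fails exactly when $|\varphi|>\tau$ and otherwise leaves $\varphi$ unchanged.

Fix such radii with $0<\tau_0<1<\tau_1<2$, and fix a positive rational $\eta<\min\{\tau_0,1-\tau_0,\tau_1-1,2-\tau_1\}$. Suppose that $\varphi=h+\epsilon$, with $h$ an integer and $|\epsilon|\le\eta$. Then Test$(\tau_0)$ passes exactly when $h=0$, and Test$(\tau_1)$ passes exactly when $|h|\le1$. Define

- Clear: Add$\{-1,0\}$; Test$(\tau_0)$.
- Flip: $\times\frac12$; Add$\{-1,0\}$; $\times2$; Test$(\tau_1)$; Add$\{1\}$; Test$(\tau_1)$.

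Let $h\in\{0,1\}$. Clear has exactly one execution without failure, and it yields $\epsilon$. In Flip, the first three instructions yield $h+\epsilon$ or $h-2+\epsilon$. If $h=0$, the first test excludes the second option. If $h=1$, the second test excludes the first option. Thus, Flip has exactly one execution without failure, and it yields $1-h+\epsilon$.

*A multiplier near 1.* Let $H=\lceil M(6M+2)/\eta\rceil$ and $\delta=M/H$. By Dirichlet's approximation theorem, there are integers $1\le q\le H$ and $p$ with $|q\log_25-p|<1/H$. They can be found in polynomial time by enumeration and integer comparisons. Put $\gamma=5^q/2^p\ne1$. Since $|2^z-1|\le|z|$ for $|z|\le1$,
$$|\gamma^i-1|\le\delta\le\frac{\eta}{6M+2}\qquad\text{for }|i|\le M.\tag{5}$$

For $i=1,\dots,M$, define

- Mark$(i)$: Flip; Mul$(\gamma^{-i})$; Flip; Mul$(\gamma^i)$.

Suppose that $\varphi=h+\epsilon$ with $h\in\{0,1\}$ and $|\epsilon|\le(6M-1)\delta$. The first Flip yields $1-h+\epsilon$. By (5), the register is still within $\eta$ of $1-h$ after Mul$(\gamma^{-i})$, so the second Flip adds $2h-1$. The only execution without failure therefore yields
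$$h+\epsilon+(2h-1)(\gamma^i-1).\tag{6}$$

*The program.* We may assume that every variable occurs and that each clause has exactly three literals, with repetition allowed. Extend each clause by two new existential variables, quantified last, and by one constant false literal. The new variables can be set so that exactly three of the six literals are true if and only if the original clause is satisfied.

Begin with Add$\{0\}$, so that the first day is deterministic. For each variable in quantifier order, do the following:

1. Load the variable.
2. Run Mark$(i)$ for each positive occurrence in clause $i$.
3. Run Flip, Mark$(i)$, Flip for each negative occurrence in clause $i$.
4. Run Clear.

Then run Mark$(i)$ once for every $i$, which accounts for the false literals. End with Stop.

There are $6M$ marks, and each changes $\epsilon$ by at most $\delta$. Hence, (6) applies every time. Apart from the loads, all of the operator's choices are forced and depend only on the past. By (6), the register before Stop is
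$$\sum_{i=1}^Md_i(\gamma^i-1),$$
where $d_i\in[-6,6]$ is the number of true literals minus the number of false literals in extended clause $i$.

Suppose that this sum is zero but some $d_i$ is nonzero. Then $\gamma$ is a root of a nonzero integer polynomial whose leading coefficient has absolute value at most 6. By the rational root theorem, the denominator of $\gamma$ is at most 6. This contradicts $0<|\gamma-1|<1/6$. Thus, Stop succeeds exactly when every $d_i$ is zero, which proves (ii) and (iii).

Each mark uses $O(MH)=O(M^3)$ instructions, so the program has length $O(M^4)$. □

### A.7. Proof of Lemma 4

The instruction sequence is exogenous, so the operator cannot choose a branch. We first simulate such a choice, using the routines of A.6.

*Simulating a choice.* By (3), there is $\sigma\in\Gamma$ with $\max\{0,\alpha_1-1\}<\sigma<\alpha_2-1$. It satisfies $\sigma<1$ and $\sigma<\alpha_1$. Choose $\gamma_0\in\Gamma$ so small that $\tau=\gamma_0\rho$ satisfies
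$$\tau\le\eta,\qquad2\tau<\min\{\sigma,\alpha_1-\sigma\},\qquad[1+\sigma-\tau,\,1+\sigma+\tau]\subseteq[\alpha_1,\alpha_2].$$
For flowchart points $P_0$ and $P_1$, the routine Or$(P_0,P_1)$ is:

1. Mul$(\gamma_0)$; Add$\{0,1\}$.
2. Toss a coin $i\in\{0,1\}$. If $i=0$, run Flip. In both cases, continue with Add$\{-1\}$.
3. Add $J^*$; Mul$(1/\sigma)$; Add$\{-1,0\}$; Mul$(\sigma)$.
4. Test$(\tau)$; Mul$(1/\gamma_0)$; go to $P_i$.

Let $\varphi$ be the entry value, let $\epsilon=\gamma_0\varphi$, and let $h$ be the number added in line 1. Then $|\epsilon|\le\tau$. After line 2, the register is $\epsilon$ if $i=h$, and $-1+\epsilon$ otherwise.

If $i=h$, choosing 0 in both additions of line 3 leads to $P_i$ with value $\varphi$. Any other choice changes the register by at least $\min\{\sigma,\alpha_1-\sigma\}>2\tau$, and so fails by line 4.

If $i\ne h$, the operator can add $1+\sigma-\epsilon\in J^*$ and then choose $-1$. This leads to $P_i$ with value 0.

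Let $W(P)$ be the set of register values from which the operator wins at point $P$. Since $i=h$ has positive probability,
$$W(\text{Or}(P_0,P_1))\subseteq W(P_0)\cup W(P_1).\tag{7}$$

*The flowchart.* Let Dead repeat $\times2$ forever, so that $W(\text{Dead})=\{0\}$. Let One be Add$\{-1,0\}$ followed by Dead, so that $W(\text{One})=\{0,1\}$. For a nonempty set $A\subseteq\{2,5\}$, let Audit$(A)$ use nested Or routines to choose between One and the branches "$\times g$; Audit$(A)$" for $g\in A$.

We represent counter values $(i,j)$ by $2^{-i}5^{-j}$. An increment of the first counter is $\times\frac12$. The command "if the first counter is zero, go to $P$; otherwise decrement it and go to $P'$" is an Or of two branches:

- Toss a coin between Audit$(\{5\})$ and $P$.
- Run $\times2$, then toss a coin between Audit$(\{2,5\})$ and $P'$.

For the second counter, exchange the roles of 2 and 5. The halting command is Dead. We insert Add$\{0\}$ before each coin toss, so that tosses become transitions between days.

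*If the machine halts, the operator loses.* By (7), a nonzero $\varphi\in W(\text{Audit}(A))$ either equals 1 or satisfies $g\varphi\in W(\text{Audit}(A))$ for some $g\in A$. Since the register is bounded, this cannot repeat forever. Hence, $1/\varphi$ is a possibly empty product of elements of $A$.

By unique factorization, the first branch of a test can be winning only if the tested counter is zero, and the second only if it is positive. By (7), a winning configuration therefore has a winning successor under the machine's true transition. If the machine halts, this puts a nonzero value in $W(\text{Dead})$, a contradiction.

*If the machine never halts, the operator wins.* At each Or of the main program, the operator selects the machine's true branch. In an audit, it selects multiplications that lead to 1 and then selects One. These choices keep the encoded value in $(0,1]$ until One reduces it to 0. Whenever the coin in an Or disagrees with the selection, the operator resets the register to 0. From then on, it can leave every Or with value 0, add 0 in One, and pass every multiplication. No instruction ever fails. □

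### A.8. Proof of Proposition 4

Let $G=\{\underline C,x_0\}+(V/N)\mathbb Z$, and let $\pi(x)$ be the largest element of $G$ not exceeding $x$. The map $\pi$ is nondecreasing, fixes $\underline C$ and $x_0$, and satisfies
$$\pi(x+V)=\pi(x)+V,\qquad0\le x-\pi(x)\le V/N.$$
Apply $\pi$ to every online output of a feasible policy. Lower bounds and ramping constraints between online periods are preserved by these properties. Upper bounds, start-up and shut-down limits, and fuel limits are preserved because outputs only decrease. The policy remains nonanticipative, and each period's cost rises by at most $\Lambda V/N$.

It remains to optimize over policies with online outputs in $G$. There are $O(1+N\overline C/V)$ such output levels. The fuel used so far on a day has the form $i\underline C+jx_0+zV/N$, where $0\le i,j\le T$ and $z$ is an integer with $|z|\le TN\overline C/V$. A state consisting of the period, the last output, the fuel used, and the time since the last switch (capped at $\max\{L,\ell\}$) thus takes polynomially many values. Dynamic programming within each day gives the cost of each transition between midnight states. Backward induction then solves the first two models, and linear programming solves the resulting finite discounted decision process in the third. □

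### A.9. Proof of Proposition 5

Let $\varepsilon=\Lambda VTR/N$. Fix a period of a node $n$, and condition on all prices except its price $\xi$. Let $Z_0$ and $Z_1(\xi)$ be the optimal costs with the generator offline and online in that period, respectively. If one of the two cases is infeasible, the status in that period is forced.

Otherwise, $Z_0$ does not depend on $\xi$, while $Z_1$ decreases at rate at least $p_n\underline C$. Hence, $|Z_1-Z_0|\le\varepsilon$ has probability at most $2\varepsilon\Phi/(p_n\underline C)$. If this event occurs for no period, every solution within $\varepsilon$ of optimal has the same $y$ as an optimal solution, and $y$ determines $u$ through (1b). A union bound over the $T$ periods of each node gives the stated probability. □
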